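# Three Trees Suffice and Two Do Not: Closed Forms for the Sobolev IPM on a Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Le, Nguyen, Hino and Fukumizu (2025) replace the Sobolev integral probability metric (IPM) on a graph by a weighted $\ell^p$ sum of subtree masses. Their distortion bound grows with the length of the graph. We determine how far this can be improved when both the weights and the trees may be chosen freely.

Two trees never improve on plain Sobolev transport. On every rooted metric tree, which is the setting of that work, their least distortion is exactly $(1+H^q)^{1/q}$. Here $q$ is conjugate to $p>1$, and $H$ is the Poincaré constant, which is at least half the depth. With three trees, built from a monotone expander, the distortion is at most $Cp$ for a universal constant $C$. For $p=2$ and measures on $n$ nodes, two trees can still need distortion of order $\sqrt{n/\log n}$. On square grids with continuous critics, no bounded number of trees is enough.

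## 1. Introduction

Documents, point clouds and persistence diagrams are often compared as probability measures on a common graph. A kernel method may need millions of such comparisons, so closed forms are valuable. The standard one sums differences of subtree masses over the edges of a tree. It underlies the tree-Wasserstein distance (Le et al., 2019) and Sobolev transport (Le et al., 2022). In practice it is averaged over several trees, called slices.

Le et al. (2025) use this form to regularize the Sobolev IPM, whose critics are constrained in both size and slope. They prove an equivalence with constants that depend on the total length of the graph. They also observe that more slices improve classification, and they leave tight bounds open.

We ask for the best approximation of the Sobolev IPM by $k$ slices. The trees may be unrelated to the graph, and their weights are arbitrary.

**Contribution.** The answer changes abruptly between $k=2$ and $k=3$.

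- We prove that every two-slice form that dominates the Sobolev IPM, and is equivalent to it, also dominates Sobolev transport. This gives the exact optimal distortion on every metric tree and for every $1\le p<\infty$. No weight function, and no average over roots, does better.
- We construct three slices whose distortion is bounded independently of the tree.
- We show that the gap persists for node-supported measures, and that the three-slice theorem cannot extend to all graphs with cycles.

**Organization.** §2 fixes notation. §3 contains the two main theorems, and §4 treats node supports and cycles. Earlier work is discussed in §5, and §6 concludes. Appendix A contains the proofs, and Appendix B states the background results they use.

## 2. Preliminaries

Throughout, $1\le p<\infty$, $q$ is the conjugate exponent, and $C$ denotes universal constants.

**Graph.** Let $\mathbb G=(V,E)$ be a finite connected metric graph with at least one edge. It has a root $z_0$, a distance $d_{\mathbb G}$ and a length measure $\lambda$. Le et al. (2025) assume that each point $x$ has a unique shortest path $[z_0,x]$. Taken literally, this makes $\mathbb G$ a tree. When cycles are present, their formulas apply to the tree obtained by cutting at the points with two shortest paths. We therefore take $\mathbb G$ to be a tree, except in §4.2. Put
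$$\Lambda(x)=\{y:x\in[z_0,y]\}.$$

**Functions and measures.** The space $W_0^{1,q}$ consists of the functions $f(x)=\int_{[z_0,x]}f'\,d\lambda$ with $f'\in L^q$. Its norm is
$$\|f\|_W=(\|f\|_q^q+\|f'\|_q^q)^{1/q},$$
or $\|f\|_\infty+\|f'\|_\infty$ when $q=\infty$. The Poincaré constant is $H=\sup_f\|f\|_q/\|f'\|_q$.

For $X\subseteq\mathbb G$, let $\mathcal M(X)$ be the space of finitely supported signed measures on $X$ of total mass zero. These are the multiples of differences $\mu-\nu$ of finitely supported probability measures. Put $F_\xi(x)=\xi(\Lambda(x))$, so that $\int f\,d\xi=\int F_\xi f'\,d\lambda$.

**Distances.** The Sobolev IPM and Sobolev transport are
$$\mathcal S(\xi)=\sup_{\|f\|_W\le1}\int f\,d\xi,\qquad \mathcal{ST}(\xi)=\|F_\xi\|_p .$$
Clearly $\mathcal S\le\mathcal{ST}$. The functions $F_\xi$ are exactly the step functions, up to null sets. So any seminorm bounded by a multiple of $\mathcal{ST}$ extends continuously to $L^p$, and we write $\mathcal S(F)$ and so on for the extension.

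The regularized Sobolev IPM of Le et al. (2025) is
$$\hat{\mathcal S}(\xi)^p=\int(1+\lambda(\Lambda(x)))^{1-p}|F_\xi(x)|^p\,d\lambda .$$
On $\mathcal M(V)$, both $\hat{\mathcal S}^p$ and $\mathcal{ST}^p$ have the form
$$\sum_{e}\beta_e|\xi(\gamma_e)|^p, \tag{1}$$
where $\gamma_e$ is the subtree below $e$.

## 3. Sliced Regularization of the Sobolev IPM

### 3.1 Slices

A family of sets is *laminar* if any two members are nested or disjoint.

**Definition 3.1 (Slices and distortion).** A function $Q\ge0$ on $\mathcal M(X)$ is a *slice* if each finite $X'\subseteq X$ carries a laminar family $\mathcal L$ and weights $\beta_A\ge0$ with
$$Q(\xi)^p=\sum_{A\in\mathcal L}\beta_A|\xi(A)|^p\qquad(\xi\in\mathcal M(X')).$$
A *$k$-slice form* is $Q=(Q_1^p+\dots+Q_k^p)^{1/p}$, where each $Q_i$ is a slice. Let $D_k(X)$ be the infimum of all $D$ for which some $k$-slice form satisfies $\mathcal S\le Q\le D\mathcal S$ on $\mathcal M(X)$.

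Equivalently, a slice maps $X'$ into any weighted tree and applies (1) there. The sets $A$ need not be connected in $\mathbb G$.

### 3.2 Two slices

**Theorem 3.2 (Rigidity).** Let $Q$ be a two-slice form on $\mathcal M(\mathbb G)$ with $\mathcal S\le Q\le D\mathcal S$ for some finite $D$. Then $Q\ge\mathcal{ST}$.

See Appendix §A.1 for the proof.

**Corollary 3.3 (Optimal distortion).** Put $D^*=(1+H^q)^{1/q}$ for $p>1$, and $D^*=1+H$ for $p=1$.

1. $D_1(\mathbb G)=D_2(\mathbb G)=D^*$, and Sobolev transport attains this value.
2. $D^*$ is the supremum of $D_2(X)$ over finite $X\subset\mathbb G$.
3. The lower bound $D^*$ also holds for sums $Q_1+Q_2$ of two slices, and for averages of $\hat{\mathcal S}$ over any finite set of roots.

See Appendix §A.2 for the proof.

Taking $f'=\mathbf 1_{[z_0,y]}$ shows that $H\ge\frac12\max_y d_{\mathbb G}(z_0,y)$. For $p=2$ and a segment of length $L$ rooted at one end, $H=2L/\pi$. The optimal distortion is then $\sqrt{1+4L^2/\pi^2}$.

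### 3.3 Three slices

The construction has three ingredients.

**Height function.** For $p>1$, let $c$ solve
$$c'=qc^p-1 \tag{2}$$
on each edge, with derivatives taken away from the root. At each node other than $z_0$, the limit of $c$ along the parent edge must equal the sum of its limits along the child edges. In particular $c=0$ at the leaves.

This determines $c$ from the leaves upward. In that direction, solutions move monotonically toward $q^{-1/p}$. Hence $c$ is bounded, and positive on open edges.

Put $\kappa=c^{p-1}$ for $p>1$, and $\kappa=1$ for $p=1$. Define
$$s(x)=s_0+\int_{[z_0,x]}\kappa\,d\lambda,\qquad Z_t=s^{-1}(t),$$
where $s_0\in(0,1)$ is chosen so that no node has integer height. We ignore the finitely many levels that contain a node. For $a\le b$ and $x\in Z_a$, put
$$A_{x,b}=\{y\in\Lambda(x):s(y)<b\},\qquad \Delta(a,b)^p=\sum_{x\in Z_a}\frac{|\xi(A_{x,b})|^p}{\kappa(x)} .$$

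**Folding.** For $r\in[0,1]$, put $t_n(r)=n+r$ when $n$ is even, and $t_n(r)=n+1-r$ when $n$ is odd.

**Monotone expander.** Bourgain and Yehudayoff (2013, Theorem 4) give $\varepsilon_0>0$, compact intervals $I_j\subseteq[0,1]$ and increasing Möbius maps $\psi_j:I_j\to[0,1]$, $0\le j<d$, such that
$$\Big|\bigcup_j\psi_j(A\cap I_j)\Big|\ge(1+\varepsilon_0)|A| \tag{3}$$
for every measurable $A\subseteq[0,1]$ with $|A|\le1/2$. Fix one such family and extend it periodically in $j$. Then $d$, $\varepsilon_0$ and the upper and lower bounds on $\psi_j'$ are universal constants.

**Definition 3.4 (Three-slice form).** Let $Q^p=Q_1^p+Q_2^p+Q_3^p$, where
$$Q_1^p=\sum_{n\ge0\text{ even}}\alpha_n^p,\qquad Q_2^p=\sum_{n\ge1\text{ odd}}\alpha_n^p,\qquad Q_3^p=\sum_{j\ge0}\tau_j^p,$$
$$\alpha_n^p=\int_0^1\Delta\big(t_n(r),t_{n+1}(r)\big)^p\,dr,\qquad \tau_j^p=\int_{I_j}\Delta\big(t_{2j}(r),t_{2j+1}(\psi_j(r))\big)^p\,dr .$$

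The first two slices compare consecutive unit layers of the tree by reflection. The third compares them through the expander.

**Theorem 3.5 (Uniform equivalence).** The functions $Q_1,Q_2,Q_3$ are slices. For all Borel probability measures $\mu,\nu$ on $\mathbb G$,
$$C^{-1}Q(\mu-\nu)\le\mathcal S(\mu-\nu)\le Cp\,Q(\mu-\nu).$$
In particular, $D_3(\mathbb G)\le Cp$ for every finite rooted metric tree.

See Appendix §A.3 for the proof.

**Remark 3.6 (Discrete case and kernels).** A laminar family on $V$ has at most $2|V|$ members. So for node-supported measures, $Q^p$ is a sum of three expressions (1), whose trees and weights depend only on $\mathbb G$ and $p$. Once these are computed, one evaluation costs $O(|V|)$ operations. Since $Q$ is an $L^p$ distance between features, $e^{-tQ}$ and $e^{-tQ^p}$ are positive definite for $1\le p\le2$ and $t>0$.

## 4. Node Supports and Cycles

### 4.1 Node-supported measures

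Corollary 3.3(2) gives no rate in the number of nodes. The following example does. The *broom* is a path of $N$ edges of length $1/N$, rooted at one end, with $N$ pendant edges of length $1$ at the other end.

**Theorem 4.1 (Discrete gap).** For $p=2$ and $N\ge4$, the broom satisfies
$$\frac18\sqrt{\frac{N}{\log_2(2N)}}\le D_2(V)\le D_1(V)\le\sqrt{2N+3},\qquad D_3(V)\le C .$$

See Appendix §A.4 for the proof.

### 4.2 Graphs with cycles

On a graph with cycles, one may keep the critics continuous instead of cutting the graph. In this subsection, $\mathcal S$ uses all continuous $f$ that are absolutely continuous on edges, vanish at $z_0$, and satisfy $\|f\|_W\le1$.

**Theorem 4.2 (Cycles).**

1. If $\mathbb G$ contains a cycle, then $D_2(\mathbb G)=\infty$ for every $p$.
2. Let $p=2$, and let $\mathbb G_n$ be the grid of mesh $1/n$ in the unit square, rooted at a corner. For every fixed $k$, $D_k(\mathbb G_n)\to\infty$ as $n\to\infty$.

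See Appendix §A.5 for the proof.

## 5. Related Works

**Closed forms.** The closest results are the equivalence theorem of Le et al. (2025) and its Orlicz version (Le et al., 2025b). Both use one slice, with constants that depend on $\lambda(\mathbb G)$. Tran et al. (2026) apply the regularization on tree systems in Euclidean spaces and spheres. We know of no earlier lower bound that covers arbitrary trees and weights.

**Sobolev extension on trees.** Yang, Yuan and Zhao (2026) and Jiang and Luli (2026) construct uniformly bounded linear extension operators on weighted trees, settling a question of Fefferman and Klartag (2023). By duality, such operators give $\ell^p$ formulas in linear features for dual trace norms when $1<p<\infty$. We therefore do not claim as new the mere existence of an $L^p$ formula with uniform constants. The new points are that masses of sets from three laminar families suffice, and that two families do not. Our height function is a variant of their rescaling by a Dirichlet minimizer. Deriving Hardy inequalities from a Riccati equation such as (2) is classical (Beesack, 1961).

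**Book embeddings.** Two-page graphs are planar. Monotone expanders give expanders with boundedly many pages (Dvir and Wigderson, 2010), and three pages are enough (Dujmović, Sidiropoulos and Wood, 2016). This contrast suggested our threshold. It does not imply it, since our sets may be disconnected and our graphs branch. Lemma A.4 uses the extrapolation argument of Matoušek (1997). Theorem 4.1 combines the test vectors of Spielman and Teng (2007) with the heavy-path decomposition of Sleator and Tarjan (1983).

**Superpositions.** Dually, a $k$-slice approximation writes each critic as a sum of $k$ functions that factor through trees. This is a Sobolev analogue of the Kolmogorov–Arnold problem (see Sternfeld, 1989). The alternating paths in §A.1 are the "lightning bolts" of that theory, and the skew product used there is Maharam's (1964). The end of §A.5 is in the spirit of Vitushkin and Henkin (1967).

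## 6. Conclusion

Changing the weights, averaging over roots, or adding a second tree cannot approximate the Sobolev IPM better than Sobolev transport does. A third tree removes all dependence on the underlying metric tree. Our constant $C$ comes from the Bourgain–Yehudayoff expander. We have not estimated it, and we make no claim about practical accuracy. It remains open whether the factor $p$ is necessary, and how fast the number of slices must grow on grids.

## Appendix A. Proofs

### A.1 Proof for Theorem 3.2

We first describe a slice by real Lipschitz functions. This lemma allows cycles in $\mathbb G$.

**Lemma A.1.** Let $Q$ be a slice on $\mathcal M(\mathbb G)$ with $Q(\delta_x-\delta_y)^p\le M d_{\mathbb G}(x,y)$. There are an $M$-Lipschitz map $\pi$ from $\mathbb G$ to a real tree, and countably many disjoint arcs $\Gamma_j$ of lengths $\ell_j$, with the following properties.

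Let $u_j(x)$ be the length of $\Gamma_j\cap[\pi z_0,\pi x]$. Then $u_j$ is $M$-Lipschitz and
$$Q(\xi)^p=\sum_j\int_0^{\ell_j}|\xi(u_j\ge t)|^p\,dt. \tag{4}$$
Let $U_j$ be the set of interior points of edges where $u_j'$ exists and is nonzero. Then $\pi(U_j)\subseteq\Gamma_j$, so the sets $U_j$ are disjoint.

*Proof.* On each finite set, $\rho(x,y)=Q(\delta_x-\delta_y)^p$ is the distance in a weighted tree. By §B.1, $\rho$ is realized by a map $\pi$ into a real tree, and $Q^p$ is given by (1) on the subtree spanned by the image of the support.

Take a dense sequence $(y_j)$ in $\mathbb G$. Let $T_j$ be the subtree spanned by $\pi z_0,\pi y_1,\dots,\pi y_j$. Each $\Gamma_j=T_j\setminus T_{j-1}$ is empty or a half-open arc. These arcs cover every $[\pi z_0,\pi x]$ except possibly its endpoints, which gives (4).

If $\pi x\notin\overline{\Gamma_j}$, then $u_j$ is constant near $x$. If $\pi x$ is the missing endpoint of $\Gamma_j$, then $u_j$ attains its minimum at $x$. In both cases $x\notin U_j$. ∎

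The theorem rests on the following statement, which fails for three slices.

**Proposition A.2.** Let $Q$ be a two-slice form on a tree $\mathbb G$ with $Q\le D\cdot\mathcal{ST}$. Suppose that for every $\theta<1$ there is $\eta>0$ such that
$$Q(F)\ge\theta\|F\|_p\quad\text{whenever }\lambda(F\ne0)\le\eta. \tag{5}$$
Then $Q(F)\ge\|F\|_p$ for all $F\in L^p$.

*Proof.* **Step 1: sums over fibers.** Apply Lemma A.1 to the slice $Q_i$, for $i=1,2$. Put $Y_i=\bigsqcup_j(0,\ell_j)$ and $U^i=\bigcup_jU_j$. For $x\in U_j$, put
$$\phi_i(x)=(j,u_j(x)),\qquad J_i(x)=|u_j'(x)|,\qquad \epsilon_i(x)=\operatorname{sgn}u_j'(x).$$
The one-dimensional area formula gives, for $g\ge0$,
$$\int_{Y_i}\sum_{\phi_i(x)=y}g(x)\,dy=\int_{U^i}gJ_i\,d\lambda. \tag{6}$$
It also shows that $u_j^{-1}(t)$ is a finite subset of $U_j$ for almost every $t$.

Since $u_j(z_0)=0$, we may count signed crossings of level $t$ along paths from the root. This gives $\xi(u_j\ge t)=B_iF_\xi(j,t)$ for almost every $t$, where
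$$B_iF(y)=\sum_{\phi_i(x)=y}\epsilon_i(x)F(x).$$
By (6), $B_i$ is continuous on $L^1$. So the identity
$$Q(F)^p=\|BF\|_p^p:=\|B_1F\|_p^p+\|B_2F\|_p^p$$
extends from step functions to all of $L^p$.

For an integer $N\ge2$, let $X$ be the set of points $x$ with the following property. Whenever $x\in U^i$, we have $1/N\le J_i(x)\le N$, and the $\phi_i$-fiber of $x$ has at most $N$ points. As $N\to\infty$, these sets increase to a set of full measure. It therefore suffices to fix $N$ and treat bounded $F$ supported on $X$. We restrict all fibers to $X$. After discarding a null set, all sets and maps are Borel.

**Step 2: a weighted graph.** Join two points of $X$ if they share a fiber of $\phi_1$ or $\phi_2$. This graph has bounded degree. By (6), the neighbors of a null set form a null set.

So §B.2 gives positive weights $m$ on almost every component. By (6), $m(x)J_i(x)$ is constant on each fiber $\phi_i^{-1}(y)$ of almost every component. Call this value $m(y)$. For a finitely supported function $\Phi$ on a component, put
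$$\|\Phi\|_m^p=\sum_xm(x)|\Phi(x)|^p,\qquad \|B\Phi\|_m^p=\sum_i\sum_{y\in Y_i}m(y)|B_i\Phi(y)|^p .$$

Let $(\Phi_x)_{x\in Z}$ be a Borel family of such functions, with $\Phi_x$ supported in the component of $x$. Suppose that the supports are pairwise disjoint and nonadjacent. Then $G=\sum_x\Phi_x$ satisfies
$$\|G\|_p^p=\int_Z\frac{\|\Phi_x\|_m^p}{m(x)}\,d\lambda,\qquad \|BG\|_p^p=\int_Z\frac{\|B\Phi_x\|_m^p}{m(x)}\,d\lambda. \tag{7}$$
The first identity is (13) applied to $|\Phi_x(z)|^p$. For the second, (6) gives $\|BG\|_p^p=\int e_G\,d\lambda$, where
$$e_G(z)=\sum_{i:\,z\in U^i}\frac{J_i(z)\,|B_iG(\phi_iz)|^p}{\#\phi_i^{-1}(\phi_iz)} .$$
No fiber meets two supports, so $e_G=\sum_xe_{\Phi_x}$. Also $\sum_zm(z)e_\Phi(z)=\|B\Phi\|_m^p$. Now apply (13) to $e_{\Phi_x}(z)$.

**Step 3: an inequality on components.** We claim that on almost every component,
$$\|B\Phi\|_m\ge\|\Phi\|_m\quad\text{for all finitely supported }\Phi. \tag{8}$$
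Suppose not. It is enough to test rational-valued $\Phi$, and components have a Borel enumeration. So there are $\theta<1$, an integer $l$, a set $Z$ of positive measure, and a uniformly bounded Borel family $(\Phi_x)_{x\in Z}$ such that $\Phi_x$ is supported within $l$ steps of $x$ and $\|B\Phi_x\|_m<\theta\|\Phi_x\|_m$.

Only finitely many other points lie within $2l+1$ steps of $x$. After shrinking $Z$, they all lie at $d_{\mathbb G}$-distance more than some fixed $\varepsilon>0$ from $x$. Intersect $Z$ with an interval shorter than $\varepsilon$, keeping positive measure. The supports are now disjoint and nonadjacent.

By (6), their union has measure at most $C(N,l)\lambda(Z)$. Shrinking $Z$ further makes this at most $\eta$. Then (7) contradicts (5), which proves (8).

**Step 4: long paths have unbalanced weights.** This is the step that needs at most two slices.

Let $x_1,\dots,x_l$ be an induced path with $l\ge3$. For each consecutive pair, choose a fiber containing both points. It contains no other point of the path. Choose signs $\Phi(x_a)=\pm1$ successively, so that $B\Phi$ vanishes on these $l-1$ fibers, and put $\Phi=0$ off the path.

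Each point lies in at most two fibers. So $B\Phi$ can be nonzero only on one further fiber at each end, where it has modulus $1$. By (8),
$$\sum_{a=1}^lm(x_a)\le N\big(m(x_1)+m(x_l)\big).$$
If the weights along the path differ by a factor of at most $e^T$, then $l\le2Ne^T$. A shortest path inside a connected set is induced, and degrees are bounded. Hence every connected set on which $m$ varies by a bounded factor is finite.

**Step 5: a skew product.** On $X\times\mathbb R$ with the product measure, define
$$\tilde\phi_i(x,t)=(\phi_i(x),\,t+\log J_i(x))\in Y_i\times\mathbb R .$$
Keep the same signs, and call the resulting operator $\tilde B$. The component of $(x,t)$ consists of the points
$$\big(z,\ t+\log(m(z)/m(x))\big),$$
where $z$ ranges over the component of $x$. It is a copy of that component, and we give it the same weights. Then (8) holds on it. By Fubini's theorem and translation invariance, (6) and (13) hold on the product, and hence so does (7).

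By Step 4, the graph induced on $X\times[0,T]$ has finite components. Let $\tilde F(x,t)=F(x)\mathbf 1_{[0,T]}(t)$. Split $\tilde F$ along these finite components, and index each by its least point in a Borel linear order. Then (7) and (8) give
$$T\|F\|_p^p=\|\tilde F\|_p^p\le\|\tilde B\tilde F\|_p^p .$$

The function $\tilde B_i\tilde F(y,t)$ equals $B_iF(y)$ for $\log N\le t\le T-\log N$. It vanishes for $t\notin[-\log N,T+\log N]$. It is bounded by $N\|F\|_\infty$, and it vanishes unless $y$ lies in $\phi_i(X\cap U^i)$, which has finite measure. Therefore
$$T\|F\|_p^p\le T\|BF\|_p^p+O(1).$$
Divide by $T$ and let $T\to\infty$. ∎

*Proof of Theorem 3.2.* Suppose that $F\neq0$ and $\lambda(F\ne0)\le\eta$. Choose $f'$ supported on $\{F\ne0\}$ with $\|f'\|_q=1$ and $\int Ff'=\|F\|_p$. Then $\|f\|_\infty\le\eta^{1/p}$, so
$$Q(F)\ge\mathcal S(F)\ge\frac{\|F\|_p}{1+\lambda(\mathbb G)^{1/q}\eta^{1/p}} .$$
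This is (5). Since $Q\le D\mathcal S\le D\cdot\mathcal{ST}$, Proposition A.2 applies. ∎

### A.2 Proof for Corollary 3.3

Write $Ih(x)=\int_{\Lambda(x)}h\,d\lambda$, so that $\int(Ih)f'=\int hf$.

(1) By definition, $D^*=\sup_f\|f\|_W/\|f'\|_q$. Hence $\mathcal S\le\mathcal{ST}\le D^*\mathcal S$.

Conversely, a two-slice form of distortion $D$ gives $\mathcal{ST}\le D\mathcal S$ by Theorem 3.2. Given $f$, choose $g,h\in L^p$ such that the functional $\varphi\mapsto\int(g\varphi'+h\varphi)$ has norm at most $1$ and nearly norms $f$. Then $F=g+Ih$ satisfies $\mathcal S(F)\le1$, so $\|F\|_p\le D$. It follows that $\|f\|_W\le D\|f'\|_q$, and so $D\ge D^*$.

(2) Clearly $D_2(X)\le D^*$. Suppose that $D_2(X)<D$ for every finite $X$, and choose two slices for each $X$ that witness this. They are bounded by $D\mathcal S$, so they converge pointwise along a subnet as $X$ increases. On a fixed finite set, the $p$-th powers of slices form a finite union of finitely generated cones, which is closed. The limits are therefore slices on $\mathcal M(\mathbb G)$, and $D\ge D^*$.

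(3) For $a_i\ge0$, Hölder's inequality gives
$$\sum_ia_i=\inf_\theta\Big(\sum_i\theta_i^{1-p}a_i^p\Big)^{1/p},$$
where $\theta$ ranges over positive probability vectors. So if $\mathcal S\le Q_1+Q_2\le D\mathcal S$, then $Q_1+Q_2$ is an infimum of forms covered by Theorem 3.2. It therefore dominates $\mathcal{ST}$, and $D\ge D^*$.

Changing the root leaves $|F_\xi|$ unchanged almost everywhere. The same identity thus writes any multiple of a root average as an infimum of single slices, and the same argument applies. ∎

### A.3 Proof for Theorem 3.5

For $g:Z_t\to\mathbb R$, put $|g|_t^p=\sum_{x\in Z_t}|g(x)|^p/\kappa(x)$. Write $F_t$ for the restriction of $F$ to $Z_t$. Since $ds=\kappa\,d\lambda$, we have $\|F\|_p^p=\int|F_t|_t^p\,dt$. For $a\le b$, define
$$(P_{ab}g)(x)=\sum_{y\in Z_b\cap\Lambda(x)}g(y)\qquad(x\in Z_a).$$
These operators satisfy $P_{at}P_{tb}=P_{ab}$. For $F=F_\xi$, we have $\Delta(a,b)=|F_a-P_{ab}F_b|_a$.

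**Lemma A.3.** For $a\le b$, $x\in Z_a$ and $f\in W_0^{1,q}$:

1. $|P_{ab}g|_a\le e^{b-a}|g|_b$;
2. $\lambda(A_{x,b})^{p-1}\le e^{p(b-a)}\kappa(x)$;
3. $\|\kappa f\|_q\le\|f\|_q+\|f'\|_q$.

*Proof.* All three are immediate for $p=1$. Let $p>1$, and note that $c=\kappa^{q-1}$ and $c^p=c\kappa=\kappa^q$.

By (2), $(ce^{-qs})'=-e^{-qs}$. Integrate this over $A_{x,b}$. The terms at the nodes cancel, and $s\le b$ there, so
$$\lambda(A_{x,b})+\sum_{y\in Z_b\cap\Lambda(x)}c(y)\le e^{q(b-a)}c(x). \tag{9}$$
Raising (9) to the power $p-1$ gives (2). Hölder's inequality gives
$$|P_{ab}g(x)|^p\le\Big(\sum_yc(y)\Big)^{p-1}\sum_y\frac{|g(y)|^p}{\kappa(y)},$$
with both sums over $Z_b\cap\Lambda(x)$. Use (9), divide by $\kappa(x)$ and sum over $x$ to get (1).

Next, $\int(c|f|^q)'\,d\lambda=0$, by the node conditions and $f(z_0)=0$. The differential equation for $c$ and Hölder's inequality then give
$$q\|\kappa f\|_q^q\le\|f\|_q^q+q\|\kappa f\|_q^{q-1}\|f'\|_q .$$
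If $\|\kappa f\|_q>\|f\|_q$, divide by $q\|\kappa f\|_q^{q-1}$ to get (3). Otherwise (3) is trivial. ∎

**Lemma A.4.** Let $u\in L^p[0,1]$ take values in a finite-dimensional weighted $\ell^p$ space. Then
$$\Big\|u-\int_0^1u\Big\|_p\le Cp\sum_{j<d}\|u-u\circ\psi_j\|_{L^p(I_j)} .$$

*Proof.* By the expansion property and the upper bound on $\psi_j'$, every $A$ with $|A|\le1/2$ satisfies
$$|A|\le C\sum_j|\{r\in A\cap I_j:\psi_j(r)\notin A\}| .$$
Let $u$ be scalar, and let $w$ be the positive or negative part of $u$ minus a median. Integrating over the level sets of $w^p$ gives
$$\|w\|_p^p\le C\sum_j\int_{I_j}|w^p-w^p\circ\psi_j|\le Cp\,\|w\|_p^{p-1}\sum_j\|u-u\circ\psi_j\|_{L^p(I_j)} .$$
The second step uses $|a^p-b^p|\le p|a-b|\max(a,b)^{p-1}$, Hölder's inequality and the lower bound on $\psi_j'$.

Replacing the median by the mean costs a factor $2$. For vector values, bound the sum over $j$ by $d$ times its $\ell^p$ norm, take $p$-th powers, and sum over coordinates. ∎

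**The three forms are slices.** The intervals $[a,b)$ used by one $Q_i$ lie in disjoint blocks of length $2$. Within a block they are nested. For $Q_3$, this holds because $[2j+r,\,2j+2-\psi_j(r))$ shrinks as $r$ increases. Hence the corresponding sets $A_{x,b}$ form a laminar family. Its total weight is at most $\lambda(\mathbb G)$. Grouping the sets by their traces on a finite set gives Definition 3.1.

**The bound $Q\le C\mathcal S$.** Consider the norm $\inf\{\|g\|_p+\|h\|_p:F=g+Ih\}$ on $L^p$. Its dual norm is $\max(\|f'\|_q,\|f\|_q)$, so it is at most $2\mathcal S(F)$.

For such a decomposition and $0\le b-a\le2$, parts (1) and (2) of Lemma A.3 give
$$\Delta(a,b)\le|g_a|_a+e^2|g_b|_b+e^2\|h\mathbf 1_{\{a\le s<b\}}\|_p .$$
Take $L^p$ norms over the parameters of Definition 3.4, using the lower bound on $\psi_j'$. This yields $Q\le C(\|g\|_p+\|h\|_p)$, and so $Q\le C\mathcal S$.

**The bound $\mathcal S\le CpQ$.** Fix $n\ge1$. For $n\le l\le n+2d$, define
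$$u_l(r)=P_{n,t_l(r)}F_{t_l(r)},$$
with values in $(\mathbb R^{Z_n},|\cdot|_n)$. For $n\le l<n+2d$ and $n\le 2j<n+2d$, Lemma A.3(1) gives
$$\|u_l-u_{l+1}\|_p\le e^{2d}\alpha_l,\qquad \|u_{2j}-u_{2j+1}\circ\psi_j\|_{L^p(I_j)}\le e^{2d}\tau_j .$$
Let $\eta_n$ be the sum of these $\alpha_l$ and $\tau_j$. Then $\|(\eta_n)\|_{\ell^p}\le CQ$. The triangle inequality gives $\|u_n-u_n\circ\psi_j\|_{L^p(I_j)}\le C\eta_n$.

These $d$ consecutive values of $j$ run through the whole expander. With $M_n=\int_n^{n+1}P_{nt}F_t\,dt$, Lemma A.4 therefore yields
$$\Big(\int_n^{n+1}|P_{nt}F_t-M_n|_n^p\,dt\Big)^{1/p}\le Cp\,\eta_n. \tag{10}$$

Define $K_t=P_{t,n+1}M_{n+1}$ for $n<t<n+1$ and $n\ge0$, and put $R=F-K$. For $t=t_n(r)$ and $t'=t_{n+1}(r)$,
$$R_t=(F_t-P_{tt'}F_{t'})+P_{t,n+1}(P_{n+1,t'}F_{t'}-M_{n+1}).$$
By (10) and Lemma A.3(1),
$$\|R\|_p\le Cp\,Q. \tag{11}$$

It remains to estimate $K$. By telescoping, $K(x)=\sigma(\Lambda(x))$ almost everywhere, where $\sigma$ is the measure with masses
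$$M_n-P_{n,n+1}M_{n+1}=\int_n^{n+1}P_{nt}R_t\,dt$$
on $Z_n$, for $n\ge1$. Write $y^{(a)}$ for the ancestor of $y$ at height $a$. For $f\in W_0^{1,q}$,
$$\int Kf'\,d\lambda=\int f\,d\sigma=\sum_{n\ge1}\int_n^{n+1}\sum_{y\in Z_t}R(y)f(y^{(n)})\,dt .$$
Substitute $f(y^{(n)})=f(y)-\int_n^t(f'/\kappa)(y^{(a)})\,da$. This gives
$$\int Kf'\,d\lambda=\int_{\{s>1\}}R\,\kappa f\,d\lambda-\int_{\{s>1\}}\tilde Rf'\,d\lambda,\qquad \tilde R_a=\int_a^{\lceil a\rceil}P_{at}R_t\,dt .$$
Lemma A.3 gives $\|\tilde R\|_p\le e\|R\|_p$ and $\|\kappa f\|_q\le2\|f\|_W$. Adding the term $\int Rf'$, we obtain
$$\Big|\int Ff'\,d\lambda\Big|\le(3+e)\|R\|_p\|f\|_W .$$
Together with (11), this proves the theorem. ∎

### A.4 Proof for Theorem 4.1

The broom has depth $2$ and total length $N+1$, so $H^2\le2(N+1)$. The upper bounds follow from Corollary 3.3 and Theorem 3.5.

**Test measures.** Label the nodes of the path $0,\dots,N$, and read the label $N+1$ as node $0$. For $F\in\mathbb R^{N+1}$, define $\xi_F$ by
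$$\int f\,d\xi_F=\sum_{a=1}^{N+1}F_a\big(f(a)-f(a-1)\big).$$
We claim that
$$\mathcal S(\xi_F)^2\le\frac{2|F|^2}{N},\qquad\text{and}\qquad \mathcal S(\xi_F)^2\ge\frac{|F|^2}{2N}\ \text{ if }\sum_aF_a=0. \tag{12}$$
On each pendant edge $e$, we have $f(N)^2\le2\int_e(f^2+f'^2)$. Average over these edges and apply Cauchy–Schwarz on the path. This gives $\sum_a|f(a)-f(a-1)|^2\le2\|f\|_W^2/N$, and the first bound follows.

For the second, let $f$ have slope $F_a$ on the $a$-th edge of the path and be constant on the pendant edges. Then $\int f\,d\xi_F=|F|^2/N$ and $\|f\|_W^2\le2|F|^2/N$.

**A planar graph.** Let $Q$ be a two-slice form with $\mathcal S\le Q\le D\mathcal S$, restricted to the nodes of the path. Replace each set containing $0$ by its complement. Both families remain laminar. Put $\epsilon_A(a)=\mathbf 1_A(a)-\mathbf 1_A(a-1)$, so that $\xi_F(A)=\sum_a\epsilon_A(a)F_a$.

For each maximal run $\{a,\dots,b-1\}$ of each set $A$, join $a$ to $b$. The runs from one family are nested or disjoint. Draw the edges of one family above a line, and those of the other below it. This shows that the graph on $\{1,\dots,N+1\}$ is planar.

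Take $v_a$ and $r_a$ from §B.3, and apply (12) to the three coordinates of $v$. Summing over the sets of both families,
$$\frac12\le\sum_A\beta_A\Big|\sum_a\epsilon_A(a)v_a\Big|^2\le\sum_A\beta_Ar(A)^2,\qquad r(A):=\sum_a|\epsilon_A(a)|r_a .$$

**Removing the absolute values.** In each family, link every set to one largest child. This partitions the family into chains. Any other child has at most half the size of its parent. So the sets containing a given node meet at most $\log_2(2N)$ chains.

Within a chain $\mathcal C$, all nonzero values of $\epsilon_A(a)$ agree. Call their common value $\epsilon_{\mathcal C}(a)$, or $0$ if there are none. For each $a$, at most $4\log_2(2N)$ chains of the two families have $\epsilon_{\mathcal C}(a)\ne0$.

Give the chains independent uniform signs $\sigma_{\mathcal C}$, and put $F_a=r_a\sum_{\mathcal C}\sigma_{\mathcal C}\epsilon_{\mathcal C}(a)$. Then $\mathbb E|F|^2\le16\log_2(2N)$. For $A\in\mathcal C$ we have $\mathbb E[\sigma_{\mathcal C}\xi_F(A)]=r(A)$, so $r(A)^2\le\mathbb E\,\xi_F(A)^2$. By (12),
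$$\frac12\le\mathbb E\,Q(\xi_F)^2\le\frac{32D^2\log_2(2N)}{N}.\qquad∎$$

### A.5 Proof for Theorem 4.2

(1) Suppose that a two-slice form satisfies $\mathcal S\le Q\le D\mathcal S$. Cut each edge outside a spanning tree at its midpoint. This gives a tree with pairs of new leaves $x_e^\pm$. Pull $Q$ back to this tree, where it satisfies $Q\le D\cdot\mathcal{ST}$.

The critic used in the proof of Theorem 3.2 has $\|f\|_\infty\le\eta^{1/p}$. A piecewise linear correction of norm $O(\eta^{1/p})$ makes it vanish at all the points $x_e^\pm$. It is then continuous on $\mathbb G$, so (5) holds. Proposition A.2 gives $Q(\delta_{x_e^+}-\delta_{x_e^-})>0$. This is impossible, because $x_e^+$ and $x_e^-$ are the same point of $\mathbb G$.

(2) Suppose that $k$-slice forms satisfy $\mathcal S\le Q\le D\mathcal S$ on $\mathbb G_n$ for infinitely many $n$.

**Decomposing critics.** Since $\mathcal S(\delta_x-\delta_y)^2\le d_{\mathbb G_n}(x,y)$, Lemma A.1 applies to each slice. For the $i$-th slice, let $W_{i,n}$ be the space of functions
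$$f_h(x)=\sum_j\int_0^{u_j(x)}h_j(t)\,dt,\qquad h\in L^2\Big(\bigsqcup_j(0,\ell_j)\Big).$$
We use (4) and Hilbert space duality. The bound $Q\le D\mathcal S$ gives $\|f_h\|_W\le D\|h\|_2$. The bound $\mathcal S\le Q$ writes each critic $f$ as a sum of $k$ functions $f_h$, one from each slice, with $\|h\|_2\le\|f\|_W$.

If $f,g\in W_{i,n}$, then $\oint f\,dg=0$ around every cycle. By continuity, it suffices to check this when the densities are bounded and involve finitely many $j$. On $U_j$, the point $\pi(x)$ is determined by $u_j(x)$, and hence so is $f(x)$. Thus $fg'=\sum_jb_j(u_j)u_j'$ almost everywhere, for bounded functions $b_j$. This is the derivative of a Lipschitz function on $\mathbb G_n$.

**Passing to the square.** Let $\bar f$ be the piecewise affine interpolation of the node values of $f$, with each cell split along a diagonal. Then $\|\nabla\bar f\|_2^2\le\|f'\|_2^2/n$.

Fix a nonprincipal ultrafilter on the chosen values of $n$. Let $W_i$ consist of the weak limits in $H^1((0,1)^2)/\mathbb R$ of the sequences $\bar f_n$ with $f_n\in W_{i,n}$ and $\|f_n'\|_2^2=O(n)$. For $f\in C_c^\infty((0,1)^2)$, we have $\|f|_{\mathbb G_n}\|_W^2/n\to\int(2f^2+|\nabla f|^2)$. Hence, modulo constants,
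$$f=f_1+\dots+f_k,\qquad f_i\in W_i,\qquad\|\nabla f_i\|_2\le2D\|f\|_{H^1}.$$

We claim that $\det(\nabla f,\nabla g)=0$ almost everywhere for $f,g\in W_i$. Take approximating sequences $f_n,g_n$. For an oriented edge $e$, put $\varrho_e=\int_e(\bar f_n\,d\bar g_n-f_n\,dg_n)$. Subtracting a constant from $f_n$ does not change $\varrho_e$, so
$$|\varrho_e|\le\frac2n\|f_n'\|_{L^2(e)}\|g_n'\|_{L^2(e)},\qquad\sum_e|\varrho_e|=O(1).$$
By Stokes' theorem and $\oint f_n\,dg_n=0$, the integral of $\det(\nabla\bar f_n,\nabla\bar g_n)$ over a cell is the sum of $\varrho_e$ around that cell. Adjacent cells use their common edge with opposite signs. So for every test function $\chi$,
$$\int\chi\det(\nabla\bar f_n,\nabla\bar g_n)=O(1/n).$$
The left side equals $-\int\bar f_n\det(\nabla\chi,\nabla\bar g_n)$. After normalizing $\bar f_n$ to have mean zero, it passes to the limit by Rellich's theorem. This proves the claim.

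**A missing direction.** Using a countable dense subset of $W_i$, choose a measurable unit vector field orthogonal to $\nabla g$ almost everywhere, for every $g\in W_i$. For all but countably many directions, each of these $k$ fields has a nonzero component in that direction almost everywhere. Take such a direction as the $x$-axis. Then there are finite measurable functions $b_i$ with
$$\partial_xg=b_i\,\partial_yg\qquad(g\in W_i).$$

Choose a set $\Omega$ of positive area on which all $b_i$ are bounded. Let $a$ and $a_i$ be test functions within $\varepsilon$ of $\mathbf 1_\Omega$ and $b_i\mathbf 1_\Omega$ in $L^2$. For $g\in W_i$ and $\omega>0$,
$$\Big|\int\cos(\omega x)\,(a\,\partial_xg-a_i\,\partial_yg)\Big|\le2\varepsilon\|\nabla g\|_2 .$$
The identity $\int\det(\nabla(a_i\sin\omega x),\nabla g)=0$ shows that $\int a_i\cos(\omega x)\,\partial_yg=O(1/\omega)\|\nabla g\|_2$. Therefore
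$$\Big|\int a\cos(\omega x)\,\partial_xg\Big|\le\big(2\varepsilon+O(1/\omega)\big)\|\nabla g\|_2 .$$

Apply this to the $k$ summands of $f=a\sin(\omega x)/\omega$, add, and let $\omega\to\infty$. We obtain $\frac12\|a\|_2^2\le4kD\varepsilon\|a\|_2$. Letting $\varepsilon\to0$ gives $|\Omega|=0$, a contradiction. ∎

## Appendix B. Reviews

### B.1 Real trees

Suppose that every finite subset of a metric space embeds isometrically in a weighted tree. Then the whole space embeds isometrically in a real tree. The subtree spanned by finitely many points is determined, up to an isometry matching those points, by their pairwise distances (Evans, 2008, Chapter 3). For a pseudometric, first identify points at distance zero.

### B.2 Mass transport

Consider a Borel equivalence relation $\sim$ with countable classes on a standard $\sigma$-finite measure space $(X,\lambda)$. Assume that the saturation of every null set is null. The classes can be enumerated by Borel maps. Outside a null union of classes, each class carries positive weights $m$, defined up to a common factor, such that $m(z)/m(x)$ is Borel and
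$$\int\sum_{x\sim z}g(x,z)\,d\lambda(z)=\int\sum_{z\sim x}g(x,z)\,\frac{m(z)}{m(x)}\,d\lambda(x) \tag{13}$$
for all Borel $g\ge0$. The ratio $m(z)/m(x)$ is the Radon–Nikodym cocycle. It is almost everywhere the Jacobian of any partial Borel injection $x\mapsto z$ that stays within classes (Kechris and Miller, 2004, §8).

### B.3 Planar graphs

For every planar graph with at least five vertices, there are unit vectors $v_a\in\mathbb R^3$ and numbers $r_a\ge0$ such that
$$\sum_av_a=0,\qquad\sum_ar_a^2\le4,\qquad|v_a-v_b|\le r_a+r_b\ \text{ for every edge }ab .$$
They are the centers and chordal radii of a centered Koebe packing of spherical caps. Spielman and Teng (2007) construct them in proving their bound on the Fiedler value of planar graphs.
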